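\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tv}{\mathbf{t}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\E}{\mathsf{E}}
\DeclareMathOperator{\las}{las}
\DeclareMathOperator{\iso}{iso}

\begin{document}

\title{Exponential Sum-of-Squares Lower Bounds\\ for the Index Coding Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The broadcast rate of an index coding problem is a limit, over the message length $t$, of an expression in the independence number of the confusion graph. It is shown that if the independence number is replaced by level $k$ of its Lasserre (sum-of-squares) hierarchy, then $k$ must in general be exponential in $t$ for the limit to remain correct. Suppose that $n\ge 2d+2$ receivers on a circle know the $d$ nearest messages on either side, so that the broadcast rate is $\beta=n/(d+1)$. If $2\beta$ is an integer, any level tending to infinity recovers $\beta$. Otherwise $2^{\Omega(t)}$ levels are necessary. For $n=8$ and $d=2$ the rate is $8/3$, while every subexponential level tending to infinity gives exactly $5/2$. Lexicographic products widen the gap to a factor of order $n^{0.044}$ on explicit $n$-message problems. The proof is based on a splitting inequality that holds for every side information graph. It is also shown that the first level, and with it the clique number of the confusion graph, gives only the acyclic subgraph bound in the limit.
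\end{abstract}

\section{Introduction}

In the index coding problem, a server holds messages $x_i\in\{0,1\}^{t_i}$, $i\in[n]=\{1,\ldots,n\}$, and makes one broadcast to $n$ receivers. Receiver $i$ wants $x_i$ and already knows $x(A_i)=(x_j: j\in A_i)$, where $A_i\subseteq[n]\setminus\{i\}$. The problem is described by its \emph{side information graph} $G$, in which $A_i$ is the set of in-neighbors of $i$.

A $(\tv,r)$ \emph{index code}, $\tv=(t_1,\ldots,t_n)$, maps the messages to $r$ bits from which every receiver can decode. We write $t$ for $(t,\ldots,t)$. The \emph{capacity region} $\Cr(G)$ is the closure of the set of nonnegative tuples $\Rv\le\tv/r$ over all such codes, and the \emph{broadcast rate} $\beta(G)$ is the infimum of $r/t$ over all $(t,r)$ codes. Logarithms are to base 2.

The problem goes back to Birk and Kol \cite{BK}; see \cite{AK18} for a survey. Its capacity has a multiletter characterization through the \emph{confusion graph} $\Gamma_t(G)$, which joins two message tuples if they cannot share a codeword. Alon, Hassidim, Lubetzky, Stav, and Weinstein \cite{AHLSW} gave it in terms of the chromatic number. Arbabjolfaei and Kim \cite{AK15} gave it in terms of the fractional chromatic number $\chi_f$, or equivalently the independence number $\alpha$:
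\begin{equation}\label{eq:multi}
\beta(G)=\lim_{t\to\infty}\frac1t\log\chi_f(\Gamma_t(G))
=\lim_{t\to\infty}\frac1t\log\frac{2^{nt}}{\alpha(\Gamma_t(G))}.
\end{equation}
In \cite{AK} the same authors found an information-theoretic multiletter characterization and used it to determine the capacity region of a generalized lexicographic product. Their acknowledgments record that an earlier proof, which contained an error, went through the clique number of the confusion graph. This raises the question of how far such characterizations can be simplified. Can $\chi_f$ in \eqref{eq:multi} be replaced by the clique number, or by a tractable quantity between the two?

The standard quantities in between come from the Lasserre hierarchy of semidefinite programs \cite{Lasserre,Laurent}. Its first level is the Lov\'asz theta function \cite{Lovasz}, and its level $2^{nt}$ is exact on $\Gamma_t(G)$. Since \eqref{eq:multi} tolerates an error of a factor $2^{o(t)}$, one might expect a much lower level to suffice.

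This paper shows that exponentially many levels are necessary. The main tool, Theorem~\ref{thm:split}, is an inequality satisfied by the hierarchy on every side information graph. Theorem~\ref{thm:circle} and Corollary~\ref{cor:dichotomy} apply it to problems with neighboring side information, whose broadcast rates follow from Shannon-type inequalities \cite{BKL13,MCJ}. On these problems, subexponential levels reach the broadcast rate if and only if it is a multiple of $1/2$. Seven messages are enough for a failure. The product theorem of \cite{AK} then turns the constant gap into a polynomial one. The clique number and the theta function are determined in Theorem~\ref{thm:first}: in the limit, both give the acyclic subgraph bound of \cite{BBJK}.

The closest published work that we know is that of Blekherman, Raymond, Singh, and Thomas \cite{BRST}. They showed that sums of squares of any fixed degree cannot test certain graph density inequalities, such as the Blakley--Roy inequalities for odd paths, even approximately. Our results show a similar weakness for coding converses, at a degree that is polynomial in the alphabet size. High-degree lower bounds for independent sets are known for graphs obtained by random constructions \cite{Tulsiani,JPRTX}, and other symmetric problems are treated in \cite{Potechin}. These results do not cover the confusion graphs of a fixed index coding problem.

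The proof of Theorem~\ref{thm:split} has two ingredients. The first is a family of product codes that are very unevenly spread, so that their second moments are those of a much larger code. The second is a fictitious population of message tuples that collide with no other tuple. There can be far more of these than the pigeonhole principle allows. They contribute negative directions to the moment matrix, and we use Bessel's inequality to show that the product codes outweigh them.

Section~\ref{sec:main} defines the hierarchy and states the main results. Section~\ref{sec:examples} derives the consequences of Theorem~\ref{thm:split}, and Section~\ref{sec:first} treats the first level. Section~\ref{sec:proof} proves Theorem~\ref{thm:split}, and Section~\ref{sec:conclusion} lists open questions. Two lemmas are proved in the Appendices.

\section{Main Result}\label{sec:main}

We first set up the hierarchy and then state the two main theorems.

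\subsection{The Lasserre Hierarchy on Confusion Graphs}

Let $\tv$ be a tuple of nonnegative integers. The elements of $\Xc_\tv=\prod_i\{0,1\}^{t_i}$ are called \emph{words}. Two words $x,\tilde x$ are \emph{confusable at $i$} if $x_i\ne\tilde x_i$ and $x(A_i)=\tilde x(A_i)$. The confusion graph $\Gamma=\Gamma_\tv(G)$ joins the pairs that are confusable at some receiver.

For $F\subseteq\Xc_\tv$, let $z_F$ be the function on the independent sets $I$ of $\Gamma$ that equals $1$ if $F\subseteq I$ and $0$ otherwise. A function has \emph{degree at most $k$} if it lies in the span of the $z_F$ with $|F|\le k$.

\begin{definition}[Lasserre hierarchy \cite{Lasserre,Laurent}]
A \emph{pseudo-expectation of level $k\ge1$} is a linear functional $L$ on the functions of degree at most $2k$ such that $L(1)=1$ and $L(f^2)\ge0$ for every $f$ of degree at most $k$. Let $\las_k(\Gamma)$ be the maximum of $\sum_xL(z_{\{x\}})$ over all such $L$, and let
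\[
r_k(G,\tv)=\log\frac{|\Xc_\tv|}{\las_k(\Gamma_\tv(G))}.
\]
\end{definition}

Equivalently, $L$ is given by its \emph{moments} $y(F)=L(z_F)$, $|F|\le2k$. The conditions on them are that $y(\emptyset)=1$, that $y(F)=0$ unless $F$ is independent, and that the matrix $(y(F\cup F'))_{|F|,|F'|\le k}$ is positive semidefinite.

The number $r_k(G,\tv)$ is the code length certified by level $k$. Every $(\tv,r)$ code satisfies
\[
r_1(G,\tv)\le r_2(G,\tv)\le\cdots\le\log\chi_f(\Gamma)\le r,
\]
and $r_k(G,\tv)=\log\chi_f(\Gamma)$ for $k\ge\alpha(\Gamma)$ \cite{Laurent}. If $\one_S$ is the indicator vector of $S\subseteq[n]$, then $r_k(G,t\one_S)=r_k(G|_S,t)$, where $G|_S$ is the induced subgraph.

\begin{remark}\label{rmk:basic}
We use three elementary facts.
\begin{enumerate}
\item[(a)] Translations are automorphisms of $\Gamma$. Averaging over them gives an optimal pseudo-expectation with $y(\{x\})=2^{-r_k(G,\tv)}$ for every $x$. We call it \emph{uniform}.
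\item[(b)] The function $r_k(G,\cdot)$ is monotone and subadditive. For monotonicity, restrict a uniform pseudo-expectation to words padded with zeros. For subadditivity, let $\sv\le\tv$ and split each word $x$ into its \emph{prefix} $P(x)\in\Xc_\sv$, made of the first $s_j$ bits of each $x_j$, and its \emph{suffix} $Q(x)\in\Xc_{\tv-\sv}$. If two words are confusable, then so are their prefixes or their suffixes. Hence moments $y'$ for $\sv$ and $y''$ for $\tv-\sv$ give moments $y'(P(F))\,y''(Q(F))$ for $\tv$, by the Schur product theorem.
\item[(c)] We have $y(F)\ge0$ for $|F|\le k$. If $K$ is a clique of $\Gamma$ and $|F|<k$, then
\begin{equation}\label{eq:clique}
\sum_{x\in K}y(F\cup\{x\})\le y(F).
\end{equation}
Indeed, $z_F$ and $z_F(1-\sum_{x\in K}z_{\{x\}})$ are equal to their own squares.
\end{enumerate}
\end{remark}

\subsection{Main Result}

By subadditivity, splitting the messages into two parts costs at most the sum of the two costs. The first theorem says that the hierarchy charges only half for the first part, provided that this part can be chosen, for every receiver, inside that receiver's side information.

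\begin{theorem}\label{thm:split}
Let $G$ be a side information graph on $n\ge2$ vertices. For each $i\in[n]$, let $\sv_i=(s_{i1},\ldots,s_{in})\le\tv$ be a tuple of nonnegative integers supported on $A_i\cup\{i\}$. Then for every $k\ge1$,
\begin{equation}\label{eq:split}
r_k(G,\tv)\le\max_{i\in[n]}\Bigl\{\tfrac12r_k(G,\sv_i)+r_k(G,\tv-\sv_i)+\tfrac12s_{ii}\Bigr\}+4n\log(3nk).
\end{equation}
\end{theorem}

Optimal code lengths do not obey this inequality. For $d\ge1$ and $n\ge2d+2$, let $C_{n,d}$ be the undirected graph on $\mathbb Z_n$ with $A_i=\{i\pm1,\ldots,i\pm d\}$. It is known \cite{BKL13,MCJ} that $\beta(C_{n,d})=n/(d+1)$.

\begin{theorem}\label{thm:circle}
Let $d\ge1$, $n\ge2d+2$, $\beta=n/(d+1)$, and $m=\lfloor\beta\rfloor$. For all positive integers $h,k,t$,
\begin{equation}\label{eq:upper}
r_k(C_{n,d},t)\le\bigl(\lfloor h\beta\rfloor+\tfrac12\bigr)\lceil t/h\rceil+4n\log(3nk).
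\end{equation}
If $\beta\ge m+\frac12$ and $k$ is even, then
\begin{equation}\label{eq:lower}
r_k(C_{n,d},t)\ge\Bigl(m+\frac12-\frac{m-1}k\Bigr)t.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:dichotomy}
Fix $n$ and $d$ as in Theorem~\ref{thm:circle}, and let the level $k$ depend on $t\to\infty$.
\begin{enumerate}
\item[(a)] If $2\beta$ is an integer and $k\to\infty$, then $r_k(C_{n,d},t)/t\to\beta$.
\item[(b)] If $2\beta$ is not an integer, then there is $\delta>0$ such that $r_k(C_{n,d},t)\le(\beta-\delta)t$ for all sufficiently large $t$ and all $k\le2^{\delta t}$.
\item[(c)] If $\beta\ge m+\frac12$, $k\to\infty$, and $\log k=o(t)$, then $r_k(C_{n,d},t)/t\to m+\frac12$.
\end{enumerate}
\end{corollary}

\begin{remark}
The graph $C_{7,2}$ is the complement of the 7-cycle. Its broadcast rate is $7/3$, and \eqref{eq:upper} with $h=2$ shows that subexponential levels give at most $9/4$. For $C_{8,2}$ the rate is $8/3$ and the limit in (c) is $5/2$.
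\end{remark}

\begin{remark}
Since level $2^{nt}$ is exact, part (b) is optimal up to the value of $\delta$. The coefficient $\frac12$ of $r_k(G,\sv_i)$ in \eqref{eq:split} is also optimal. On the pentagon with $\sv_i=t\one_{\{i+1\}}$, a smaller coefficient would contradict \eqref{eq:lower}.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Neighboring Side Information}

We prove Theorem~\ref{thm:circle} and Corollary~\ref{cor:dichotomy}. For \eqref{eq:upper}, monotonicity lets us assume that $t=h\ell$. View each message as $h$ blocks of $\ell$ bits, and let $\sv_i=\ell\one_{\{i+1,\ldots,i+d\}}$. Any $d+1$ or fewer consecutive vertices form a clique, so one sum modulo 2 delivers a block to each of them. Hence $r_k(C_{n,d},\sv_i)\le\ell$.

The list $i+d+1,i+d+2,\ldots,i+hn$, read modulo $n$, contains each vertex once for each of its remaining blocks. It can be cut into
\[
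\Bigl\lceil\frac{hn-d}{d+1}\Bigr\rceil=\lfloor h\beta\rfloor
\]
runs of at most $d+1$ consecutive vertices. Hence $r_k(C_{n,d},\tv-\sv_i)\le\lfloor h\beta\rfloor\ell$. Since $s_{ii}=0$, Theorem~\ref{thm:split} gives \eqref{eq:upper}.

The lower bound rests on the following lemma, which is proved in Appendix~\ref{app:cycle}.

\begin{lemma}\label{lem:cycle}
For $m\ge2$ and even $k$, the cycle of length $2m+1$ satisfies
\[
r_k(C_{2m+1,1},t)\ge\Bigl(m+\frac12-\frac{m-1}k\Bigr)t.
\]
\end{lemma}

Suppose that $\beta\ge m+\frac12$, and consider the vertices $\lfloor jn/(2m+1)\rfloor$, $0\le j\le2m$. Since $2m+1\le n\le m(d+1)+d\le(2m+1)d$, each cyclic gap between them lies between $1$ and $d$. Two successive gaps add up to at least $\lfloor2n/(2m+1)\rfloor\ge d+1$. These vertices therefore induce a cycle of length $2m+1$, and \eqref{eq:lower} follows from Lemma~\ref{lem:cycle} by monotonicity. This proves Theorem~\ref{thm:circle}.

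Part (c) of Corollary~\ref{cor:dichotomy} follows from \eqref{eq:lower} and from \eqref{eq:upper} with $h=1$. It contains part (a) when $\beta=m+\frac12$. When $\beta=m$, the multiples of $d+1$ are $m$ pairwise nonadjacent vertices, and the words supported on them form a clique of size $2^{mt}$. Then $r_k\ge mt$ by \eqref{eq:clique}, and (a) follows from \eqref{eq:multi}.

In part (b), the reduced denominator of $\beta$ is at least 3. Thus some multiple $h\beta$ has fractional part at least $2/3$, and $(\lfloor h\beta\rfloor+\frac12)/h\le\beta-1/(6h)$. By \eqref{eq:upper}, any positive $\delta<1/(6h(4n+1))$ works.

\subsection{Lexicographic Products}

The product $G_0\circ G_1$ has one copy of $G_1$ for each vertex of $G_0$. Besides its side information within its own copy, a receiver in copy $i$ knows all of copy $j$ whenever $j\to i$ in $G_0$. Arbabjolfaei and Kim \cite{AK} proved that
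\begin{equation}\label{eq:product}
\beta(G_0\circ G_1)=\beta(G_0)\beta(G_1).
\end{equation}
The use of this product to amplify a gap is due to Blasiak, Kleinberg, and Lubetzky \cite{BKL11}. In Appendix~\ref{app:product} we show that their concatenation of codes extends to pseudo-expectations with no loss of level.

\begin{lemma}\label{lem:product}
If $G_0$ has $n_0$ vertices, then $r_k(G_0\circ G_1,t)\le r_k\bigl(G_0,\lceil r_k(G_1,t)\rceil\bigr)+n_0$.
\end{lemma}

\begin{corollary}\label{cor:poly}
Let $H_j$ be the $j$th lexicographic power of $C_{20,6}$, an undirected graph on $n=20^j$ vertices. Then $\beta(H_j)=(20/7)^j$, while for all $k,t\ge1$,
\[
r_k(H_j,t)\le(5/2)^j(t+54\log k+331).
\]
In particular, $r_k(H_j,t)/t\le386\,n^{-0.044}\beta(H_j)$ whenever $k\le2^t$.
\end{corollary}

\begin{IEEEproof}
The rate follows from \eqref{eq:product}. Let $a_j=r_k(H_j,t)$, where $H_0$ is a single vertex and $a_0\le t$. Lemma~\ref{lem:product} and \eqref{eq:upper} with $h=1$ give $a_j\le\frac52a_{j-1}+b$, where $b=80\log(60k)+22.5$. Hence $a_j+\frac23b\le(5/2)^j(t+\frac23b)$. Finally, $\frac23b\le54\log k+331$ and $\log_{20}(8/7)>0.044$.
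\end{IEEEproof}

\subsection{Facets of the Capacity Region}

The failure does not depend on symmetry. The hierarchy misses a facet whenever the messages known to each receiver can supply more than half of its weighted sum rate.

\begin{corollary}\label{cor:facet}
Suppose that $\av\cdot\Rv\le1$ holds on $\Cr(G)$, with equality on a face of dimension $n-1$. Suppose also that for every $i$, some $\Rv_i\in\Cr(G)$ supported on $A_i$ has $\av\cdot\Rv_i>\frac12$. Then there are an integer tuple $\tv$ and $\delta>0$ such that for all $k,\ell\ge1$,
\[
r_k(G,\ell\tv)\le(\av\cdot\tv-\delta)\ell+4n\log(3nk),
\]
although every $(\ell\tv,r)$ code has $r\ge(\av\cdot\tv)\ell$.
\end{corollary}

\begin{IEEEproof}
The cone over the face has a rational interior point $\wv$, and every point $\mathbf v$ of this cone lies in $(\av\cdot\mathbf v)\Cr(G)$. Decrease the $\Rv_i$ slightly to make them rational. Choose a rational $\epsilon>0$ such that every $\wv-\epsilon\Rv_i$ lies in the cone.

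Let $\eta>0$. For a suitable large integer $M$, repetition of nearly optimal codes gives codes for the integer tuples $M\epsilon\Rv_i$ and $M(\wv-\epsilon\Rv_i)$ of lengths at most $M(\epsilon+\eta)$ and $M(\av\cdot\wv-\epsilon\,\av\cdot\Rv_i+\eta)$. Put $\tv=M\wv$, and apply Theorem~\ref{thm:split} to $\ell\tv$ with $\sv_i=\ell M\epsilon\Rv_i$. The $i$th term of the maximum is at most
\[
\ell\,\av\cdot\tv-\ell M\bigl(\epsilon(\av\cdot\Rv_i-\tfrac12)-\tfrac32\eta\bigr).
\]
Taking $\eta$ small proves the claim.
\end{IEEEproof}

\subsection{General Side Information Graphs}

Theorem~\ref{thm:split} can also be applied recursively. Let $\mu(G)$ be the largest number of vertices in an acyclic induced subgraph of $G$.

\begin{corollary}
There is a constant $c_n$ such that every $G$ on $n$ vertices satisfies, for all $k,t\ge1$,
\[
r_k(G,t)\le\min\Bigl\{\frac{n+\mu(G)}2,\;2^{\mu(G)}-1\Bigr\}\,t+c_n\log(2k).
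\]
\end{corollary}

\begin{IEEEproof}
We use induction on $n$, the cases $n\le1$ being trivial, and omit the terms of order $\log(2k)$. Write $\mu=\mu(G)$.

If some $A_i$ is empty, deleting $i$ lowers both $n$ and $\mu$ by one, and the first bound follows from subadditivity. Otherwise take $\sv_i=t\one_{\{j\}}$ for some $j\in A_i$. Then \eqref{eq:split} gives $\frac12t+\frac12(n-1+\mu)t$.

For the second bound, take $\sv_i=t\one_{A_i\cup\{i\}}$. An acyclic set outside $A_i\cup\{i\}$ stays acyclic when $i$ is added, so it has at most $\mu-1$ vertices. Monotonicity and \eqref{eq:split} give $r_k(G,t)\le\frac12r_k(G,t)+(2^{\mu-1}-1)t+\frac12t$, which rearranges to the claim.
\end{IEEEproof}

\section{The Clique Number and the First Level}\label{sec:first}

In this section we determine the limit at the bottom of the hierarchy for every side information graph. Let $\mu(G,\tv)$ be the maximum of $\sum_{i\in S}t_i$ over all $S$ with $G|_S$ acyclic, and let $\omega$ denote the clique number.

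\begin{theorem}\label{thm:first}
For every $G$ on $n$ vertices and every $\tv$,
\[
\mu(G,\tv)\le\log\omega(\Gamma_\tv(G))\le r_1(G,\tv)\le\mu(G,\tv)+n\log(2n).
\]
\end{theorem}

Since the confusion graph is vertex transitive, $2^{r_1}$ is the theta function of its complement, and the Shannon capacity of the complement lies between $\omega$ and $2^{r_1}$ \cite{Lovasz}. Putting any of these three quantities in place of $\chi_f$ in \eqref{eq:multi} thus yields $\mu(G)$.

\begin{IEEEproof}
The first inequality is the usual observation that the words supported on an acyclic set are pairwise confusable \cite{BBJK,GR}. The second follows from \eqref{eq:clique}.

For the third, we diagonalize in a product of Hamming schemes, as in Delsarte's method \cite{Delsarte}. Let $q_i=2^{t_i}$ and $V=\{i:q_i\ge2n\}$. By subadditivity, the messages outside $V$ can be deleted at a cost of at most $\log(2n)$ each. For $S\subseteq V$, let
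\[
\varphi(S)=\min\Bigl\{\prod_{i\in B}\frac{q_i}{2n}:B\subseteq S,\ G|_{S\setminus B}\text{ acyclic}\Bigr\}.
\]
Let $K_i$ be the $q_i\times q_i$ matrix with zero diagonal and all other entries $1/(q_i-1)$, and put
\[
M=\sum_{S\subseteq V}\varphi(S)\bigotimes_{i\in S}K_i\otimes\bigotimes_{i\in V\setminus S}(I-K_i).
\]
If two words differ exactly on $D$, their entry in $M$ is
\[
\prod_{i\in D}(q_i-1)^{-1}\sum_{S\subseteq D}(-1)^{|D\setminus S|}\varphi(S).
\]
The diagonal entries are therefore $1$. If the words are confusable at $i$, then $i\in D$ lies on no cycle of $G|_D$. In that case $\varphi(S\cup\{i\})=\varphi(S)$ for all $S\subseteq D$, and the entry is $0$.

The eigenvalues of $K_i$ are $1$ and $-1/(q_i-1)$. On the joint eigenspace where the second value occurs exactly for $i\in T$, the eigenvalue of $M$ is $\prod_{i\in T}q_i/(q_i-1)$ times
\[
\sum_{U\subseteq T}\varphi((V\setminus T)\cup U)\prod_{i\in U}\frac{-1}{q_i}
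\ge\varphi(V\setminus T)\Bigl(2-\Bigl(1+\frac1{2n}\Bigr)^n\Bigr)>0.
\]
Here we used $\varphi(S\cup U)\le\varphi(S)\prod_{i\in U}q_i/(2n)$. Thus $M$ is positive semidefinite, and its row sums equal $\varphi(V)$.

Let $\rho=\varphi(V)/\prod_{i\in V}q_i$. Then $\rho M-\rho^2\one\one^T$ is positive semidefinite, so $y(\emptyset)=1$ and $y(\{x,\tilde x\})=\rho M_{x\tilde x}$ are moments of level 1. Finally, $\log(1/\rho)\le\mu(G,\tv)+|V|\log(2n)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:split}}\label{sec:proof}

Let $R$ be the maximum in \eqref{eq:split}, and put
\begin{equation}\label{eq:lambda}
\pi=\frac1{8nk+1},\qquad\lambda=\frac{2^{-R}}{8\sqrt n\,(k+1)^3(5k)^n}.
\end{equation}
We construct moments of level $k$ with $y(\{x\})\ge\pi^n\lambda$ for every word $x$. This suffices, because for $n\ge2$,
\[
\frac{2^{-R}}{\pi^n\lambda}\le64\sqrt n\,k^3(45nk^2)^n\le(3nk)^{4n}.
\]
All Hilbert spaces below are real.

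\subsection{Construction of the Moments}

\emph{Sites.} Let $P_i(x)\in\Xc_{\sv_i}$ and $Q_i(x)\in\Xc_{\tv-\sv_i}$ be the prefix and suffix of $x$ for the $i$th split. A \emph{site of type $i$} is a pair $\nu=(i,v)$ with $v\in\prod_{j\in A_i}\{0,1\}^{s_{ij}}$. A word $x$ \emph{occupies} this site if $P_i(x)$ equals $v$ on $A_i$. Every word occupies exactly one site of each type, and two words that are confusable at $i$ occupy the same site of type $i$. Since $\sv_i$ is supported on $A_i\cup\{i\}$, each site of type $i$ corresponds to $2^{s_{ii}}$ prefixes.

\emph{Product codes.} Let $\Lc_1,\ldots,\Lc_n$ be disjoint sets of $8k$ nonzero \emph{labels} each, and let $\Lc$ be their union. Fix $c\in\Lc_i$. Take uniform optimal pseudo-expectations of level $k$ for $\sv_i$ and for $\tv-\sv_i$, with singleton moments
\[
\rho_i'=2^{-r_k(G,\sv_i)},\qquad\rho_i''=2^{-r_k(G,\tv-\sv_i)}.
\]
Write their moment matrices as Gram matrices of vectors $v'_E$ and $v''_E$, $|E|\le k$.

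We thin the product of these two at random, with separate randomness for each $c$. Let $\epsilon_c$ and $\gamma_p$, $p\in\Xc_{\sv_i}$, be independent fair bits. Independently of them, let $\tau$ be uniform on $[0,1]$, and given $\tau$, let $\eta_x$, $x\in\Xc_\tv$, be independent bits of mean $\tau$. Let $\Hc_c$ be the tensor product of the $L^2$ space of these variables with the two Gram spaces. For $|F|\le k$, define
\[
e^c_F=\Bigl(\prod_{x\in F}\epsilon_c\,\gamma_{P_i(x)}\,\eta_x\Bigr)\otimes v'_{P_i(F)}\otimes v''_{Q_i(F)}\in\Hc_c.
\]
The inner product $\langle e^c_F,e^c_{F'}\rangle$ depends only on $F\cup F'$, and we denote it by $y_c(F\cup F')$. We have $y_c(\emptyset)=1$. As in Remark~\ref{rmk:basic}(b), $y_c$ vanishes on sets that are not independent.

\emph{Labelings.} A map $\xi:F\to\Lc\cup\{0\}$ is \emph{admissible} if any two distinct words of $F$ that share a site have the same nonzero label. The words labeled $0$ are the fictitious ones, and they share no site with any other word. Let $\Sigma(F)$ be the set of sites occupied by $F$. For $|F|\le2k$, define
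\begin{equation}\label{eq:moments}
y(F)=\pi^{|\Sigma(F)|}\sum_{\xi\text{ admissible}}\lambda^{|\xi^{-1}(0)|}\prod_{c\in\Lc}y_c(\xi^{-1}(c)).
\end{equation}
Then $y(\emptyset)=1$ and $y(\{x\})\ge\pi^n\lambda$. Two confusable words share a site, so they receive the same label $c\ne0$ and make the factor $y_c$ vanish. Hence $y(F)=0$ unless $F$ is independent. It remains to prove that the moment matrix is positive semidefinite.

\subsection{Reduction to a Norm Inequality}

Give each site $\nu$ an independent uniform pair $(\kappa_\nu,\sigma_\nu)\in(\Lc\cup\{0\})\times\{\pm1\}$, and let $\mathcal K_\nu$ be its $L^2$ space. Define
\[
b_{\nu,c}=1\{\kappa_\nu=c\}\quad(c\in\Lc),\qquad b_{\nu,0}=1\{\kappa_\nu=0\}(1+\sigma_\nu).
\]
Let $\Hc=\bigotimes_c\Hc_c\otimes\bigotimes_\nu\mathcal K_\nu$, and let $\Theta$ be the operator that reverses all the signs $\sigma_\nu$. The symmetric bilinear form $[u,u']=\langle u,\Theta u'\rangle$ is indefinite and factors over the tensor product. On a single site, for $c,c'\in\Lc\cup\{0\}$,
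\begin{equation}\label{eq:site}
[1,1]=1,\qquad[1,b_{\nu,c}]=\pi,\qquad
[b_{\nu,c},b_{\nu,c'}]=\begin{cases}\pi,&c=c'\ne0,\\0,&\text{otherwise.}\end{cases}
\end{equation}

An admissible labeling $\xi$ of $F$ assigns a label $\xi(\nu)$ to each site $\nu\in\Sigma(F)$. For $|F|\le k$, let
\[
u_{F,\xi}=\lambda^{|\xi^{-1}(0)|}\bigotimes_{c\in\Lc}e^c_{\xi^{-1}(c)}\otimes\prod_{\nu\in\Sigma(F)}b_{\nu,\xi(\nu)},
\qquad u_F=\sum_{\xi\text{ admissible}}u_{F,\xi}.
\]
By \eqref{eq:site}, $[u_{F,\xi},u_{F',\xi'}]$ vanishes unless $\xi$ and $\xi'$ give the same nonzero label to each site of $\Sigma(F)\cap\Sigma(F')$. The pairs with this property are exactly the restrictions of the admissible labelings of $F\cup F'$ that are nonzero on $F\cap F'$. Each such pair contributes the corresponding term of $y(F\cup F')$ in \eqref{eq:moments}.

Let $\iso(F)$ be the set of words of $F$ that share no site with another word of $F$. Sort all admissible labelings of $F\cup F'$ by the set $J$ of words in $F\cap F'$ that are labeled $0$. This gives
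\[
y(F\cup F')=\sum_J(\pi^n\lambda)^{|J|}\,1\{J\subseteq\iso(F)\}\,1\{J\subseteq\iso(F')\}\,[u_{F\setminus J},u_{F'\setminus J}].
\]
It is therefore enough to show that $[g,g]\ge0$ for every real combination
\[
g=\sum_{|F|\le k}a_Fu_F=\sum_{F,\xi}a_Fu_{F,\xi}.
\]

Let $g_\nu$ be the sum of the terms $a_Fu_{F,\xi}$ in which $\nu$ is occupied and labeled $0$. These are the only terms that depend on $\sigma_\nu$, and they do so through the factor $1+\sigma_\nu$. Expand $g$ in monomials in the signs. The monomials containing $\sigma_\nu$ have total squared norm $\frac12\|g_\nu\|^2$. If $g_{\mathrm{odd}}$ is the part of odd degree, then
\[
[g,g]=\|g\|^2-2\|g_{\mathrm{odd}}\|^2\ge\|g\|^2-\sum_\nu\|g_\nu\|^2.
\]
The theorem is thus reduced to the inequality
\begin{equation}\label{eq:goal}
\sum_\nu\|g_\nu\|^2\le\|g\|^2.
\end{equation}

\subsection{Proof of the Norm Inequality}

We compare each term in which a fictitious word occupies $\nu$ with the term in which that word comes from an otherwise unused product code.

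\emph{Step 1: Freeing a label.} Let $\nu$ have type $i$, and let $c\in\Lc_i$. Let $g_{\nu,c}$ be the sum of the terms of $g_\nu$ that do not use the label $c$. Then $g_\nu=g_{\nu,c}+\epsilon_c\Delta$, where neither $g_{\nu,c}$ nor $\Delta$ depends on $\epsilon_c$. Writing $\E_c$ for the average over $\epsilon_c$, we get
\[
\|g_\nu-g_{\nu,c}\|^2=\tfrac12\|\Delta\|^2=2\|g_\nu-\E_cg_\nu\|^2.
\]
Each term uses at most $k$ labels, so $g_\nu$ has degree at most $k$ in the bits $(\epsilon_c)$. Its Fourier expansion in these bits gives $\sum_c\|g_\nu-\E_cg_\nu\|^2\le k\|g_\nu\|^2$. Now sum the inequality $\|g_\nu\|^2\le2\|g_{\nu,c}\|^2+2\|g_\nu-g_{\nu,c}\|^2$ over the $8k$ labels in $\Lc_i$. The last terms add up to at most $4k\|g_\nu\|^2$, and hence
\begin{equation}\label{eq:step1}
\|g_\nu\|^2\le\frac1{2k}\sum_{c\in\Lc_i}\|g_{\nu,c}\|^2.
\end{equation}

\emph{Step 2: Extracting one word from a product code.} Let $\ell_0,\ell_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|\ell_j'(0)|=\sqrt{2j+1}\,j(j+1)$. The polynomial $\psi=\sum_{j\le k}\ell_j'(0)\ell_j$ has $\E[\psi(\tau)f(\tau)]=f'(0)$ for every polynomial $f$ of degree at most $k$, and
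\[
\Psi:=\E[\psi(\tau)^2]=\sum_{j=0}^k(2j+1)j^2(j+1)^2\le(k+1)^6.
\]
Fix $c\in\Lc_i$. For each prefix $p\in\Xc_{\sv_i}$, let
\[
w_p=(2\gamma_p-1)\psi(\tau)\otimes v'_{\{p\}}\otimes v''_\emptyset\in\Hc_c.
\]
The factors $2\gamma_p-1$ make these vectors orthogonal, and $\|w_p\|^2=\Psi\rho_i'$. For $|F|\le k$, the inner product $\langle w_p,e^c_F\rangle$ contains the factor $\E[\psi(\tau)\tau^{|F|}]=1\{|F|=1\}$. Hence
\[
\langle w_p,e^c_F\rangle=\begin{cases}\rho_i'\rho_i''/4,&F=\{x\}\text{ and }P_i(x)=p,\\0,&\text{otherwise.}\end{cases}
\]

Consider the terms of $g$ in which exactly one word $x$ has label $c$, and $P_i(x)=p$. In each of them, replace the factor $e^c_{\{x\}}$ by the unit vector $e^c_\emptyset$, and let $f_{p,c}$ be the resulting sum. The partial inner product of $g$ with $w_p$ in the factor $\Hc_c$ has norm $(\rho_i'\rho_i''/4)\|f_{p,c}\|$. By Bessel's inequality,
\[
\sum_p\|f_{p,c}\|^2\le\frac{16\Psi}{\rho_i'(\rho_i'')^2}\|g\|^2.
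\]
For a site $\nu$ of type $i$, let $f_{\nu,c}$ be the sum of $f_{p,c}$ over the $2^{s_{ii}}$ prefixes that correspond to $\nu$. The Cauchy--Schwarz inequality and the definition of $R$ give
\begin{equation}\label{eq:step2}
\sum_{\nu\text{ of type }i}\|f_{\nu,c}\|^2\le\frac{16\Psi\,2^{s_{ii}}}{\rho_i'(\rho_i'')^2}\|g\|^2\le16(k+1)^6\,2^{2R}\|g\|^2.
\end{equation}

\emph{Step 3: Changing its label to $0$.} Keep $c\in\Lc_i$ fixed. For each site $\nu'$, define an operator on $\mathcal K_{\nu'}$ by
\[
T_{\nu'}f=\bigl(f(c,-1)-f(0,-1)\bigr)(b_{\nu',0}-b_{\nu',c}).
\]
It sends $b_{\nu',c}$ to $b_{\nu',0}-b_{\nu',c}$. It annihilates the constants and every $b_{\nu',c'}$ with $c'\ne c$, including $c'=0$. Every function in its range has mean zero. Since $(f(c,-1)-f(0,-1))^2\le(4/\pi)\|f\|^2$ and $\|b_{\nu',0}-b_{\nu',c}\|^2=3\pi$, its norm is less than $4$. On $\Hc$, let
\[
U_j=\mathrm{id}+\sum_{\nu'\text{ of type }j}T_{\nu'},\qquad j\in[n].
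\]

Let $\nu$ have type $i$, and consider a term of $f_{\nu,c}$. By admissibility, its unique word $x$ with label $c$ shares no site with another word. Exactly one site $\nu'$ of type $j$ carries the factor $b_{\nu',c}$, and $U_j$ changes this factor to $b_{\nu',0}$. Changing the label of $x$ from $c$ to $0$ is a bijection from the terms of $f_{\nu,c}$ to those of $g_{\nu,c}$. Therefore
\[
g_{\nu,c}=\lambda\,U_1\cdots U_nf_{\nu,c}.
\]

To bound the norm, we use the orthogonal (Efron--Stein \cite{ES}) decomposition $\Hc=\bigoplus_W\Hc^W$. Here $W$ ranges over sets of sites, and the vectors of $\Hc^W$ have mean zero in each site of $W$ and are constant in all other sites. The operator $T_{\nu'}$ preserves $\Hc^W$, and it vanishes there if $\nu'\notin W$. A term of $f_{\nu,c}$ depends on at most $k$ sites of each type, so only sets $W$ with at most $k$ sites of each type occur. On these subspaces, $\|U_j\|\le1+4k\le5k$. Hence
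\begin{equation}\label{eq:step3}
\|g_{\nu,c}\|\le\lambda(5k)^n\|f_{\nu,c}\|.
\end{equation}

There are $8nk$ nonzero labels. Combining \eqref{eq:step1}, \eqref{eq:step3}, and \eqref{eq:step2}, and then using \eqref{eq:lambda}, we obtain
\[
\sum_\nu\|g_\nu\|^2\le\frac{8nk}{2k}\,\lambda^2(5k)^{2n}\cdot16(k+1)^6\,2^{2R}\|g\|^2=\|g\|^2.
\]
This is \eqref{eq:goal}, and Theorem~\ref{thm:split} is proved.

\section{Concluding Remarks}\label{sec:conclusion}

The multiletter characterization \eqref{eq:multi} does not survive the replacement of the independence number by a subexponential level of its Lasserre hierarchy. It fails even on problems that are solved by fractional clique covering and Shannon-type inequalities. This limits one route to a tractable characterization. It does not decide whether the capacity is computable by other means. Two questions remain.
\begin{itemize}
\item What do subexponential levels give for $C_{n,d}$ when the fractional part of $\beta$ lies strictly between $0$ and $\frac12$? In particular, is the bound $9/4$ for $C_{7,2}$ attained?
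\item Does the limit at subexponential levels have a single-letter expression for general $G$, as it does at the first level?
\end{itemize}

\appendices

\section{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}

We carry out, under a pseudo-expectation, the standard spectral lower bound on the number of walks of even length. Number the vertices $1,\ldots,2m+1$ around the cycle, and let $q=2^t$ and $k=2j$. Put
\[
S=\{1,3\},\qquad S'=\{2,4,\ldots,2m\},\qquad W=\{5,7,\ldots,2m+1\}.
\]
If two nonconfusable words agree at both neighbors of a vertex, they agree at that vertex. This has three consequences.
\begin{enumerate}
\item[(i)] Nonconfusable words that agree on $S$ or on $S'$ agree on $\{2,3\}$.
\item[(ii)] The words with prescribed values on $S\cup S'$ form a clique.
\item[(iii)] The words with prescribed values on $\{2,3\}\cup W$ form a clique.
\end{enumerate}

Let $L$ be an optimal pseudo-expectation of level $k$, with moments $y$. Let $B$ be the $q^2\times q^m$ matrix whose $(a,b)$ entry is the sum of $z_{\{x\}}$ over the words with $x(S)=a$ and $x(S')=b$. Define
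\[
M=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad
u=\begin{pmatrix}(2q^2)^{-1/2}\one\\(2q^m)^{-1/2}\one\end{pmatrix},\qquad
\theta_l=L(u^TM^lu).
\]
Then $\theta_0=1$ and $\theta_1=q^{-(m+2)/2}\las_k(\Gamma)>0$. The matrix $(\theta_{l+l'})_{0\le l,l'\le j}$ is positive semidefinite, because its quadratic form is $L(\|\sum_lc_lM^lu\|^2)$. Thus $\theta_1^2\le\theta_2$, and $\theta_{2l}^2\le\theta_{2l-2}\theta_{2l+2}$ for $1\le l<j$. It follows that $\theta_k\ge\theta_2^j\ge\theta_1^k$.

On the other hand,
\[
\theta_k=\frac{L(\one^T(BB^T)^j\one)}{2q^2}+\frac{L(\one^T(B^TB)^j\one)}{2q^m}.
\]
Each numerator is a sum of moments $y(\{x^1,\ldots,x^k\})\ge0$ over sequences in which consecutive words agree alternately on $S$ and on $S'$. By (i), only sequences whose words all agree on $\{2,3\}$ contribute.

Given its two neighbors in the sequence, each of $x^2,x^4,\ldots,x^{k-2}$ ranges within a clique, by (ii). We remove these words one at a time using \eqref{eq:clique}, and $j+1$ words remain. There are $q^2$ choices for their common value on $\{2,3\}$ and $q^{(m-1)(j+1)}$ choices for their values on $W$. For each choice, (iii) and \eqref{eq:clique} bound the remaining sum by $1$. Hence $\theta_k\le q^{(m-1)(j+1)}$, and
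\[
\log_q\las_k(\Gamma)\le\frac{m+2}2+\frac{(m-1)(j+1)}{2j}=m+\frac12+\frac{m-1}k.
\]
Subtracting this from $2m+1$ proves the lemma.

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

Let $t'=\lceil r_k(G_1,t)\rceil$, and order the set $\{0,1\}^{t'}$. Let $I_0$ be an independent set of $\Gamma_{t'}(G_0)$. For $i\in[n_0]$ and $v\in\{0,1\}^{t'}$, let $I_{i,v}$ be an independent set of $\Gamma_t(G_1)$. Write a word for $G_0\circ G_1$ as $x=(x^1,\ldots,x^{n_0})$, and let $\phi_i(x^i)$ be the first $v$ with $x^i\in I_{i,v}$, if there is one. Let $I$ be the set of words for which $(\phi_1(x^1),\ldots,\phi_{n_0}(x^{n_0}))$ is defined and belongs to $I_0$.

The set $I$ is independent. Indeed, suppose that $x,\tilde x\in I$ are confusable at a receiver in copy $i$. They agree on every copy $j$ with $j\to i$ in $G_0$. Since $I_0$ is independent, $\phi_i(x^i)=\phi_i(\tilde x^i)$. Then $x^i$ and $\tilde x^i$ are confusable members of one set $I_{i,v}$, which is a contradiction.

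The indicator of $x\in I$ is
\[
z_{\{x\}}(I)=\sum_{v_1,\ldots,v_{n_0}}z_{\{(v_1,\ldots,v_{n_0})\}}(I_0)\prod_{i=1}^{n_0}\Bigl(z_{\{x^i\}}(I_{i,v_i})\prod_{v<v_i}\bigl(1-z_{\{x^i\}}(I_{i,v})\bigr)\Bigr).
\]
It has degree at most one in each of the arguments $I_0$ and $I_{i,v}$. A function of $I$ of degree at most $l$ therefore has degree at most $l$ in each argument.

Take a uniform optimal pseudo-expectation of level $k$ for each argument, and form their tensor product. A Kronecker product of positive semidefinite matrices is positive semidefinite, so this functional is nonnegative on squares of functions of degree at most $k$ in each argument. It thus induces a pseudo-expectation of level $k$ on $\Gamma_t(G_0\circ G_1)$. With $\rho=2^{-r_k(G_1,t)}\ge2^{-t'}$, its singleton moments are
\[
2^{-r_k(G_0,t')}\bigl(1-(1-\rho)^{2^{t'}}\bigr)^{n_0}\ge2^{-r_k(G_0,t')-n_0},
\]
which proves the lemma.

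\end{document}
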